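# SHAPE-MEASURES, ACCIDENTAL ALIGNMENTS, AND THE ARCHIMEDEAN GENERATOR

Claude

*Autonomous unpublished manuscript*

1. Introduction
2. Collinearity-constants as integrals over lines
3. An inequality for smooth generators
4. General densities, and the case of equality
5. The least chance of an alignment
6. Singular generators
7. Applications

## ABSTRACT

Three IID points in the plane determine a random point of Kendall's shape-sphere, whose equator carries the collinear shapes. We ask which law for the points makes nearly collinear shapes rarest. For each fixed absolutely continuous law, a thin equatorial band receives asymptotically at least $\pi/\sqrt{12}=0.9068\ldots$ times its uniform measure. Up to location and scale, equality holds only for the density $(2\pi)^{-1}(1-|x|^2)^{-1/2}$ on the unit disk. The bound extends to singular laws if an upper limit is taken. For alignments of $k$ points from an absolutely continuous law we find the best constant to within a factor 2 for every $k$; it is of order $\sqrt k\,(e/2\pi)^{k/2}$. These results come from a family of sharp integral-geometric inequalities, whose extremal densities we determine.

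## 1. Introduction

Any test for non-accidental alignments needs a null model, and the usual one takes the points to be IID with some planar law $\mu$, the *generator*. It is easy to make accidental alignments common, by stretching $\mu$. We ask how rare they can be made.

We measure alignment as D. G. Kendall proposed in [4, §7]. If $\lambda_1^2\ge\lambda_2^2$ are the eigenvalues of the scatter matrix $\sum(x_i-\bar x)(x_i-\bar x)'$ of a $k$-ad, where $k\ge3$ and $\lambda_i\geq 0$, put
$$L=\frac{2\lambda_1\lambda_2}{\lambda_1^2+\lambda_2^2},$$
with $L=0$ when all the points coincide. Kendall showed that $\frac12\arcsin L$ is the geodesic distance in the shape-space $\Sigma_2^k$ from the shape of the $k$-ad to the set of collinear shapes. For an isotropic gaussian generator the shape is uniformly distributed, and $\operatorname{pr}(L\le\varepsilon)=\varepsilon^{k-2}$ (Mauchly [8]). We therefore define the *collinearity-constant*
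$$c_k(\mu)=\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-(k-2)}\operatorname{pr}(L\le\varepsilon).\tag{1}$$
When $k=3$ the shape-space is a sphere, and if this is drawn with unit radius then $L=|Z|$, where $Z$ is the height above the equatorial plane. Thus $c_3$ is the mean of the shape-density along the equator, whenever that density is continuous.

Gaussian generators have $c_k\ge1$ [4, §7], while the uniform law on a disk has $c_3=5/(\pi\sqrt3)=0.9188\ldots$. We shall find that the minimum of $c_3$ over absolutely continuous generators is $\pi/\sqrt{12}$ (Theorem 2). It is attained only by the *Archimedean generator*, the orthogonal projection onto the plane of the uniform law on a sphere in $\mathbb R^3$. Theorem 3 treats $k\ge4$, where we obtain the infimum only to within a factor 2, and Theorem 4 treats triads from singular laws. The generator is always held fixed as $\varepsilon\downarrow0$.

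Constants of this kind were studied by Broadbent [1], Kendall & Kendall [5] and Small [10], mainly with the largest angle of a triad as the criterion. Pinelis [9] proved that the largest-angle constant is minimised by the ball among uniform laws on convex bodies. Over all generators that problem degenerates, the infimum being zero (§7.3). The closest result we know for general laws is that of Grimmett & Janson [3], who express the frequency of triangles of small *area* as an integral over lines and bound it below in terms of the covariance determinant. Area is not a function of shape, and their bound needs this normalisation. No moments are assumed here.

The tools are classical. We slice the lift zonoid of the generator (Koshevoy & Mosler [6]) and read off the curvature of the slices from Dupin's formula for the metacentre of a floating body [2]. We then combine the isoperimetric and Minkowski inequalities with Picone's identity. What is needed from these topics is derived below.

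## 2. Collinearity-constants as integrals over lines

Write $\mathbf n=(\cos\theta,\sin\theta)$ and $\mathbf e=(-\sin\theta,\cos\theta)$, and let $\langle\cdot\rangle$ denote the mean over $0\le\theta<2\pi$. Let $g\ge0$ be an integrable Borel function on the plane. To the line $\{p\mathbf n+t\mathbf e:t\in\mathbb R\}$ we attach the quantities
$$M=\int g(p\mathbf n+t\mathbf e)\,dt,\qquad 
\Delta=\frac12\iint(t_1-t_2)^2g(p\mathbf n+t_1\mathbf e)\,g(p\mathbf n+t_2\mathbf e)\,dt_1dt_2 .$$
If $0<M<\infty$ then $\Delta=M^2V$, where $V\in(0,\infty]$ is the variance of the probability density $g/M$ along the line. For $t\in\mathbb R^k$ put $S=\sum(t_i-\bar t)^2$, and define
$$N_k(g)=\Big\langle\iint S^{(k-1)/2}\prod_1^k g(p\mathbf n+t_i\mathbf e)\,dt\,dp\Big\rangle,\qquad 
J_s(g)=\Big\langle\int M\Delta^s\,dp\Big\rangle\quad(s\ge1).$$
For probability densities both are unchanged by translations and dilatations. Both are also homogeneous and increasing in $g$. By monotone convergence they are therefore the limits of their values on the *truncations* $\min(g,j)1_{|x|\le j}$, and for a probability density this remains true when the truncations are normalised to unit mass.

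Given a $k$-ad and an angle $\theta$, write
$$x_i=(p+y_i)\mathbf n+t_i\mathbf e,\qquad \sum y_i=0 .$$
If $\lambda_1>\lambda_2$, exactly one $\theta\in[0,\pi)$ makes $y\cdot t=0$ and $|y|^2<S$. The line $(p,\theta)$ is then the principal axis, with $\lambda_1^2=S$ and $\lambda_2=|y|$.

For fixed $\theta$, Lebesgue measure on $k$-ads is $\sqrt k\,dp\,dt\,dy$. The constraint function $y\cdot t$ has $\theta$-derivative $S-|y|^2$ when the $k$-ad is fixed, and its gradient in $y$ has length $\sqrt S$. In principal-axis coordinates Lebesgue measure is therefore
$$\sqrt k\,(S-|y|^2)\,S^{-1/2}\,dy\,dt\,dp\,d\theta,$$
where $y$ now ranges over the $(k-2)$-dimensional space orthogonal to $t$ and to $(1,\dots,1)$.

The event $L\le\varepsilon$ is the event $|y|\le\tau\sqrt S$, where $\tau=\tan(\frac12\arcsin\varepsilon)\sim\frac12\varepsilon$. On putting $y=\tau\sqrt S\,v$ we find that its measure under $\prod g(x_i)\,dx_i$ is
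$$\sqrt k\,\tau^{k-2}\int_0^\pi\!\!\iiint_{|v|\le1}S^{(k-1)/2}(1-\tau^2|v|^2)\prod_1^k g\big((p+\tau\sqrt S\,v_i)\mathbf n+t_i\mathbf e\big)\,dv\,dt\,dp\,d\theta .\tag{2}$$

Suppose that $g$ is bounded and has bounded support. For fixed $(\theta,t,v)$ the $p$-integral converges as $\tau\downarrow0$, because translation is continuous in $L^1(\mathbb R)$. That integral is uniformly bounded, and $t$ is confined to a bounded set. Hence (2), divided by $\varepsilon^{k-2}$, tends to $C_kN_k(g)$, where
$$C_k=\frac{\sqrt k\,\pi^{k/2}}{2^{k-2}\,\Gamma(k/2)}.$$
For general $g$, comparison with the truncations shows that the lower limit is at least $C_kN_k(g)$.

Finally let $s=\frac12(k-1)$. The $t$-integral in $N_k$ is $M^k\,\mathbb E S^s$ for a sample drawn from $g/M$ on the line, and $\mathbb ES=(k-1)V$. Jensen's inequality now gives

**PROPOSITION A.** *If $\mu$ has density $g$, and $s=\frac12(k-1)$, then*
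$$c_k(\mu)\ \ge\ C_kN_k(g)\ \ge\ C_k(k-1)^sJ_s(g).$$
*The first inequality is an equality, and (1) is a limit, if $g$ is bounded and has bounded support. The second is an equality if $k=3$, the common value being $2\sqrt3\,\pi J_1(g)$.*

For the uniform law on the unit disk $M=2\pi^{-1}\sqrt{1-p^2}$ and $V=\frac13(1-p^2)$. Thus $J_1=5/(6\pi^2)$, which gives the value of $c_3$ quoted above.

## 3. An inequality for smooth generators

Fix a real $s\ge1$ and put $a=1/(2s)$. We shall compare an arbitrary density with
$$b_a(x)=\frac a\pi(1-|x|^2)^{a-1}\qquad(|x|<1),$$
which is the Archimedean density when $s=1$. Write $q=\sqrt{1-p^2}$, and let $B=B(\frac12,a+\frac12)$ be the beta integral. For $b_a$ and $|p|<1$ we have
$$M=q^{2a-1}/B,\qquad V=q^2/(2a+1).$$
Let $p_0(u)$, for $0<u<1$, be the value which a coordinate of $b_a$ exceeds with probability $u$. Put $\psi(u)=\int_0^up_0$ and $\chi=-\psi''$, and let $\Delta_0(u)$ be the value of $\Delta$ for $b_a$ at $p=p_0(u)$. At that value of $p$,
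$$\psi=\frac{q^{2a+1}}{(2a+1)B},\qquad \chi=Bq^{1-2a},\qquad \Delta_0=\frac{q^{4a}}{(2a+1)B^2}=\frac\psi\chi .$$
Since $|\psi'|\le1$ and $\psi$ vanishes at both ends, $0<\psi\le\min(u,1-u)$. An integration by parts and the relation $4as=2$ give
$$\int_0^1\chi^2\Delta_0\,du=\int_0^1\chi\psi\,du=\int_0^1\psi'^2\,du,\qquad \Delta_0^{s-1}=K\chi^2,\tag{3}$$
where $K$ is a positive constant. Also $\int_0^1q^2\,du=(2a+1)/(2a+2)$, so that
$$\Lambda_s:=J_s(b_a)=\int_0^1\Delta_0^s\,du=\frac{s+1}{2s+1}\Big(\frac s{s+1}\Big)^sB\Big(\frac12,\frac{s+1}{2s}\Big)^{-2s}.\tag{4}$$
In particular $\Lambda_1=1/12$.

Call a density *smooth* if it is the convolution of a compactly supported probability density with an isotropic gaussian. For the rest of this section $g$ is smooth, and $X$ has density $g$. Let
$$F(p,\theta)=\operatorname{pr}(X\cdot\mathbf n>p),\qquad G(p,\theta)=\mathbb E(X\cdot\mathbf n-p)_+ ,$$
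and let $M_i=\int t^ig(p\mathbf n+t\mathbf e)\,dt$, so that $\Delta=MM_2-M_1^2$. Differentiation gives
$$G_p=-F,\qquad G_{pp}=M,\qquad G_{p\theta}=-M_1,\qquad G_{\theta\theta}=M_2-(G+pF).$$
Because $M>0$, the equation $F=u$ has a unique solution $p=p(u,\theta)$, and this is $C^\infty$. We label the lines by $(u,\theta)$, so that $M\,dp$ becomes $du$, and we put
$$w(u,\theta)=G+up=\mathbb E\{X\cdot\mathbf n\,;\ X\cdot\mathbf n>p(u,\theta)\}.$$
This is the support function of the slice of the lift zonoid at height $u$. We have $w_u=p$, $w_\theta=G_\theta$, $p_u=-1/M$ and $p_\theta=M_1/M$. It follows that
$$D:=-w_{uu}=\frac1M,\qquad R:=w+w_{\theta\theta}=M_2-\frac{M_1^2}M,\qquad\text{and so}\qquad \Delta=\frac RD .\tag{5}$$
The formula for $R$ is Dupin's. Both $R$ and $D$ are positive.

Next consider the symmetric form on periodic functions
$$Q(\phi_1,\phi_2)=\langle\phi_1\phi_2-\phi_1'\phi_2'\rangle=\langle\phi_1(\phi_2+\phi_2'')\rangle .$$
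It annihilates $\cos\theta$ and $\sin\theta$, and expansion in Fourier series shows that $Q(\phi,\phi)\le\langle\phi\rangle^2$. The function $\tilde w=w-u\,\mathbb EX\cdot\mathbf n$ is strictly concave in $u$ and tends to zero at both ends, so it is positive. Hence $Q(w,w)=\langle\tilde wR\rangle>0$, and we can define
$$\rho(u)=\sqrt{Q(w,w)},\qquad h(u)=\langle w\rangle=\langle R\rangle,\qquad\text{with}\qquad 0<\rho\le h .\tag{6}$$
The last inequality is the isoperimetric inequality for the slice.

The quadratic $\xi\mapsto Q(w_u-\xi w,\,w_u-\xi w)$ has a positive leading coefficient, and it is non-positive at the value of $\xi$ for which $w_u-\xi w$ has mean zero. Its discriminant is therefore non-negative (Minkowski's inequality). As $Q(w,w_u)=\rho\rho'$, this says that $Q(w_u,w_u)\le\rho'^2$. Differentiating $\rho^2$ twice, we get
$$\rho\rho''+\rho'^2=Q(w_u,w_u)-\langle RD\rangle,$$
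and so
$$\langle RD\rangle\le-\rho\rho''.\tag{7}$$
In particular $\rho$ is concave as well as positive, whence $|\rho'|/\rho\le1/\min(u,1-u)$.

Now put $\beta=\psi/\rho$. We average the identity
$$\chi^2\frac RD=2\chi\beta R-\beta^2RD+\frac RD(\chi-\beta D)^2$$
over $\theta$, and use (5)–(7), to obtain
$$\chi^2\langle\Delta\rangle\ \ge\ 2\chi\psi\,\frac h\rho+\psi^2\frac{\rho''}\rho+\big\langle\Delta(\chi-\beta D)^2\big\rangle .\tag{8}$$
Picone's identity for the middle term reads
$$\psi^2\frac{\rho''}\rho=\Big(\psi^2\frac{\rho'}\rho\Big)'-\psi'^2+\psi^2\Big(\frac{\beta'}\beta\Big)^2 ,$$
and our bounds on $\psi$ and $\rho'/\rho$ show that $\psi^2\rho'/\rho\to0$ at both ends of $(0,1)$. On the other hand convexity gives $\Delta^s\ge\Delta_0^s+s\Delta_0^{s-1}(\Delta-\Delta_0)$, so that by (3) and (4)
$$J_s(g)-\Lambda_s\ \ge\ sK\Big\{\int_0^1\chi^2\langle\Delta\rangle\,du-\int_0^1\psi'^2\,du\Big\}.$$
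We integrate (8) over $(\delta,1-\delta)$, let $\delta\downarrow0$, and use (3) once more. The result is

**PROPOSITION B.** *For every smooth density $g$,*
$$\frac{J_s(g)-\Lambda_s}{sK}\ \ge\ 2\int_0^1\chi\psi\Big(\frac h\rho-1\Big)du+\int_0^1\psi^2\Big(\frac{\beta'}\beta\Big)^2du+\Big\langle\int\frac\Delta M\{\chi(F)M-\beta(F)\}^2\,dp\Big\rangle,\tag{9}$$
*and each of the three terms on the right is non-negative.*

## 4. General densities, and the case of equality

Let $g$ be a bounded probability density with bounded support, and convolve it with isotropic gaussians whose variances decrease to zero. The resulting smooth densities converge to $g$ in $L^1$ and almost everywhere, and they are dominated by a multiple of $e^{-|x|}$. Hence $M$ and $\Delta$ converge on almost every line, and $J_s$ converges, by dominated convergence.

Now let $g$ be any probability density with $J_s(g)<\infty$. On truncating first and then smoothing, we obtain smooth densities $g_j$ such that
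$$\sum_j\|g_j-g\|_1<\infty,\qquad J_s(g_j)\to J_s(g).\tag{10}$$
Proposition B shows at once that $J_s(g)\ge\Lambda_s$.

Suppose that $J_s(g)=\Lambda_s$. We mark the quantities belonging to $g_j$ with the index $j$ (so that $M_j$ now means the value of $M$ for $g_j$). All three terms on the right of (9) tend to zero.

Put $\kappa_j=\beta_j(\frac12)$. The second term and the Cauchy–Schwarz inequality show that $\beta_j/\kappa_j\to1$ locally uniformly on $(0,1)$. The first term shows, after passage to a subsequence, that $h_j/\rho_j\to1$ almost everywhere. Thus $\kappa_jh_j\to\psi$ almost everywhere. The functions $h_j$ are concave and $\psi$ is differentiable, so the derivatives converge:
$$\kappa_j\langle p_j(u,\cdot)\rangle\to\psi'(u)\qquad(0<u<1).\tag{11}$$

Let $X$ have density $g$, and define $F$ as before. By (10), $F_j\to F$ uniformly. Put $p(u,\theta)=\inf\{p:F(p,\theta)\le u\}$. As $F$ is continuous in $p$, we have $F(p(u,\theta),\theta)=u$, and $p(u,\theta)$ is strictly decreasing in $u$. For each $\theta$, $p_j(u,\theta)\to p(u,\theta)$ for all but countably many $u$. For each $u$, tightness bounds $p_j(u,\theta)$ uniformly in $j$ and $\theta$. Hence $\langle p_j(u,\cdot)\rangle\to\langle p(u,\cdot)\rangle$ for all $u$ in a set $\Omega$ of full measure.

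Subtract (11) at one point of $\Omega$ from (11) at another. Since $\psi'$ and $\langle p(u,\cdot)\rangle$ are both strictly decreasing, $\kappa_j$ has a limit $\kappa\in(0,\infty)$, and
$$\kappa\langle p(u,\cdot)\rangle=\psi'(u)\qquad(u\in\Omega).\tag{12}$$

We turn to the third term of (9). By (10) and Fubini's theorem, on almost every line $g_j\to g$ both in $L^1$ and almost everywhere. On such a line $M_j\to M$ and $\liminf\Delta_j\ge\Delta$. Almost every line with $M>0$ has $M<\infty$, $\Delta>0$ and $0<F<1$. Fatou's lemma therefore gives
$$\chi(F)M=\kappa\quad\text{on almost every line for which }M>0 .$$
Consequently, for almost every $\theta$ and all $u_1<u_2$,
$$\kappa\{p(u_1,\theta)-p(u_2,\theta)\}\ \ge\int_{p(u_2,\theta)}^{p(u_1,\theta)}\chi(F)M\,dp=\int_{u_1}^{u_2}\chi\,du=\psi'(u_1)-\psi'(u_2).$$
By (12) the two extreme members have the same $\theta$-mean when $u_1,u_2\in\Omega$. So for almost every $\theta$ they are equal for all pairs from a countable dense subset of $\Omega$, and then by monotonicity for all pairs. That is,
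$$\kappa\,p(u,\theta)=p_0(u)+m(\theta)\qquad(0<u<1)$$
for some number $m(\theta)$.

Thus for almost every $\theta$ the variable $\kappa X\cdot\mathbf n-m(\theta)$ is distributed like a coordinate of $b_a$. It follows that $X$ is bounded and that $m(\theta)=\kappa\,\mathbb EX\cdot\mathbf n$. The characteristic function of $\kappa(X-\mathbb EX)$ then agrees with that of $b_a$ along almost every line through the origin, and by continuity everywhere. We have proved

**THEOREM 1.** *Let $s\ge1$. Every probability density $g$ on the plane satisfies*
$$\Big\langle\int M\Delta^s\,dp\Big\rangle\ \ge\ \Lambda_s,$$
*where $\Lambda_s$ is given by (4). Equality holds if and only if, after a translation and a dilatation, $g=b_{1/(2s)}$ almost everywhere.*

## 5. The least chance of an alignment

Take $k=3$ and $s=1$. Proposition A and Theorem 1 give
$$c_3(\mu)\ \ge\ \frac{2\sqrt3\,\pi}{12}=\frac\pi{\sqrt{12}},$$
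with strict inequality unless $\mu$ is Archimedean. The Archimedean density is unbounded, so we must still check that its rim contributes nothing extra to (1).

If three points of the unit disk have $L\le\varepsilon$, then $\lambda_2\le\varepsilon\lambda_1\le2\varepsilon$, so they lie within $2\varepsilon$ of their principal axis $(p^*,\theta^*)$. They therefore lie within $4\varepsilon$ of every line with $|p-p^*|\le\varepsilon$ and $|\theta-\theta^*|\le\varepsilon$. Hence
$$1_{L\le\varepsilon}\ \le\ \frac1{4\varepsilon^2}\int_0^{2\pi}\!\!\int\prod_{i=1}^3 1_{|x_i\cdot\mathbf n-p|\le4\varepsilon}\;dp\,d\theta .$$
Under $b_{1/2}$ every projection is uniform on $[-1,1]$, so each of these strips has probability at most $4\varepsilon$. On integrating out $X_2$ and $X_3$ first we get, for $r<1$,
$$\operatorname{pr}(L\le\varepsilon,\ |X_1|>r)\le64\pi\varepsilon\operatorname{pr}(|X_1|>r).$$
The triads lying wholly in $|x|\le r$ are covered by the bounded case of (2). Thus
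$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\operatorname{pr}(L\le\varepsilon)\le C_3N_3(b_{1/2})+192\pi\operatorname{pr}(|X_1|>r),$$
and on letting $r\uparrow1$ we obtain our main result.

**THEOREM 2.** *For three IID points with any absolutely continuous law in the plane,*
$$\liminf_{\varepsilon\downarrow0}\frac{\operatorname{pr}(L\le\varepsilon)}\varepsilon\ \ge\ \frac\pi{\sqrt{12}} .$$
*Equality holds if and only if, up to location and scale, the law has the density $(2\pi)^{-1}(1-|x|^2)^{-1/2}$ on the unit disk. For that law the lower limit is a limit.*

For general $k$ we take $s=\frac12(k-1)$, so that $a=1/(k-1)$. The same two results give $c_k(\mu)\ge\ell_k$, where
$$\ell_k=C_k\,(k-1)^{s}\Lambda_s .\tag{13}$$

To see how much has been lost in Jensen's inequality we test this bound on $b_a$. On every chord $b_a$ induces a scaled copy of the law of a variable $T$ with density proportional to $(1-T^2)^{a-1}$ on $(-1,1)$. So if $S$ is formed from $k$ independent copies of $T$, then
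$$C_kN_k(b_a)=\ell_k\,\mathbb E\{(S/\mathbb ES)^s\}.$$
By Proposition A the left-hand side is the limit of $c_k$ along the normalised truncations of $b_a$, and so it is an upper bound for $\inf c_k$.

Now $T^2$ has the beta distribution with parameters $\frac12$ and $a$. Its mean is $\nu=(k-1)/(k+1)$ and its variance is $\nu(1-\nu)/(a+\frac32)$. The variables $W_i=s(T_i^2-\nu)/(k\nu)$ therefore satisfy
$$\mathbb EW_i=0,\qquad W_i\le\frac1k,\qquad \mathbb EW_i^2\le\frac{k-1}{3k^2},$$
whence
$$\mathbb Ee^{W_i}\le1+\tfrac12e^{1/k}\,\mathbb EW_i^2\le1+\frac1{6k}.$$
Since $S\le\sum T_i^2$ and $\mathbb ES=(k-1)\nu$,
$$\Big(\frac S{\mathbb ES}\Big)^s\le\Big(\frac k{k-1}\Big)^s\Big(\frac{\sum T_i^2}{k\nu}\Big)^s\le\exp\Big(\frac12+\sum W_i\Big),$$
and the expectation of this is at most $e^{2/3}<2$.

Lastly $B(\frac12,\frac12+a)=\pi\{1-2a\log2+O(a^2)\}$, so that $\Lambda_s\sim(2/e)\pi^{1-k}$ as $k\to\infty$. With Stirling's formula for $C_k$ this completes the proof of

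**THEOREM 3.** *For every $k\ge3$, the infimum of $c_k(\mu)$ over absolutely continuous generators satisfies*
$$\ell_k\ \le\ \inf_\mu c_k(\mu)\ <\ 2\ell_k ,$$
*where $\ell_k$ is given by (13) and (4). As $k\to\infty$,*
$$\ell_k\sim4e^{-3/2}\sqrt{\pi k}\,\Big(\frac e{2\pi}\Big)^{k/2}.$$

To three places, $\ell_3=0.907$, $\ell_4=0.662$ and $\ell_5=0.476$.

## 6. Singular generators

One might hope to avoid alignments by placing the points on a curve or a fractal. Let $k=3$, let $\mu$ be any Borel probability measure on the plane, and put
$$\bar c=\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\operatorname{pr}(L\le\varepsilon).$$
We seek a lower bound for $\bar c$, so we may suppose it finite, and then $L>0$ almost surely. Conditioning $\mu$ on a disk of mass $1-\delta$ increases $\bar c$ by at most the factor $(1-\delta)^{-3}$. We may therefore suppose that $\mu$ has bounded support and, after rescaling, that the size $r=(\lambda_1^2+\lambda_2^2)^{1/2}$ of the triad is at most 1.

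Add to each coordinate of each vertex an independent gaussian error of variance $1/(4v)$. By the formula of Mardia & Dryden [7], the shape of the perturbed triad has the conditional density
$$\{1+vr^2(2-\xi)\}\,e^{-vr^2\xi}$$
relative to the uniform probability measure on the shape-sphere. Here $1-\xi$ is the cosine of the angle subtended at the centre by the old and new shapes. When the new shape lies on the equator, at longitude $\theta$ measured from the old one,
$$\xi=1-b\cos\theta,\qquad b=\sqrt{1-L^2}.$$
The conditional density is continuous and is at most $1+2v$, and the perturbed generator is absolutely continuous. Theorem 2 and bounded convergence therefore give
$$\frac\pi{\sqrt{12}}\ \le\ \mathbb E\big\langle e^{-vr^2\xi}\big\rangle+\mathbb E\big\langle2vr^2e^{-vr^2\xi}\big\rangle .\tag{14}$$

Integrate (14) against the probability density $\eta v^{-1-\eta}$ on $v\ge1$, and let $\eta\downarrow0$. The first term on the right is at most 1 and vanishes as $v\to\infty$, so it contributes $o(1)$. The second contributes at most
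$$2\eta\,\Gamma(1-\eta)\,\mathbb E\{r^{2\eta}\langle\xi^{\eta-1}\rangle\}.$$
We now use the substitution $(1-b\cos\theta)(1+b\cos\theta')=L^2$, which links Laplace's two integrals for the Legendre function. It has $d\theta'=L\,d\theta/\xi$, and so
$$\langle\xi^{\eta-1}\rangle=L^{2\eta-1}\big\langle(1+b\cos\theta)^{-\eta}\big\rangle\le L^{2\eta-1}\big\langle(1-|\cos\theta|)^{-\eta}\big\rangle .$$
The last mean tends to 1 as $\eta\downarrow0$. Finally, for any $c'>\bar c$,
$$2\eta\,\mathbb EL^{2\eta-1}=2\eta+2\eta(1-2\eta)\int_0^1\varepsilon^{2\eta-2}\operatorname{pr}(L\le\varepsilon)\,d\varepsilon\ \le\ c'+o(1).$$
Thus $\pi/\sqrt{12}\le c'$, and we have

**THEOREM 4.** *For three IID points with an arbitrary law in the plane,*
$$\limsup_{\varepsilon\downarrow0}\frac{\operatorname{pr}(L\le\varepsilon)}\varepsilon\ \ge\ \frac\pi{\sqrt{12}} .$$

The constant is best possible by Theorem 2. The argument does not decide whether a singular law can attain it.

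## 7. Applications

**7.1. *A Broadbent factor for general generators.*** Stretching an isotropic gaussian or a uniform disk multiplies the equatorial shape-density by the Broadbent factor $\frac12(\sigma_1/\sigma_2+\sigma_2/\sigma_1)$, where $\sigma_1:\sigma_2$ is the ratio of the axes (see [4, §6] and [10]). Theorem 2 can be sharpened by a factor of the same kind.

Suppose that $J_1(g)<\infty$, and form the positive definite matrix
$$H=\Big\langle\mathbf e\mathbf e'\int M\Delta\,dp\Big\rangle,$$
whose trace is $J_1(g)$. For two points and the line joining them, $dx_1dx_2=|t_1-t_2|\,dt_1dt_2\,dp\,d\theta$ with $0\le\theta<\pi$. Hence
$$H=\frac1{2\pi}\,\mathbb E\Big\{(X_1-X_2)(X_1-X_2)'\int g\big(X_1+t(X_2-X_1)\big)\,dt\Big\}.$$
This shows that a non-singular linear map $A$ changes $H$ into $AHA'/|\det A|$. On taking $A=H^{-1/2}$ and applying Theorem 1 we get $2\sqrt{\det H}\ge1/12$. So by Proposition A
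$$c_3(\mu)\ \ge\ \frac\pi{\sqrt{12}}\,f,\qquad\text{where}\qquad f=\frac{\operatorname{Tr}H}{2\sqrt{\det H}}\ge1 .$$
When $\mu$ is a linear image of a circularly symmetric law, $f$ is the usual Broadbent factor.

**7.2. *Measures which have no generator.*** Question (4) of [4, §4] asks which probability measures on shape-space are induced by IID sampling. Theorems 2, 3 and 4 supply necessary conditions. For example, Kendall finds for gaussian generators the $Z$-density
$$\tfrac12f\,\{1+(f^2-1)Z^2\}^{-3/2}\qquad(f\ge1),$$
and observes that this is still a probability density when $0<f<1$ [4, §8.2]. It gives $\operatorname{pr}(|Z|\le\varepsilon)\sim f\varepsilon$. By Theorem 4, no generator at all produces it when $f<\pi/\sqrt{12}$.

By Fatou's lemma the lower bound of Theorem 2 holds also for mixtures of shape-measures with absolutely continuous generators. The Poisson–Delaunay shape-density [4, (41)] is bounded, and tends to zero at all but three points of the equator, so it is not such a mixture. This contrasts with the Ambartzumian measure, which is one [4, Theorem 10].

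**7.3. *The largest-angle criterion.*** No positive lower bound exists if alignment is judged by the largest angle. Let $g$ be uniform on the annulus $1-d\le|x|^2\le1$. Seen from a point $x$ of the annulus, the direction of a random point has the density
$$A_x(\theta)=\int_0^\infty t\,g(x+t\mathbf n)\,dt .$$
A chord of the unit circle of length $2q$ meets the annulus in a set of length at most $2d/q$, and $g=1/(\pi d)$ there, so $A_x\le4/\pi$. The difference of two independent directions thus has a bounded continuous density, and
$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{-1}\operatorname{pr}(\text{largest angle}>\pi-\varepsilon)=6\,\mathbb E\int_0^{2\pi}A_X(\theta)A_X(\theta+\pi)\,d\theta .$$
A ray with $x\cdot\mathbf n>0$ leaves the annulus within a distance $d/(2x\cdot\mathbf n)$, and so has $A_x(\theta)\le d/\{8\pi(x\cdot\mathbf n)^2\}$. Almost every pair of opposite rays contains one of this kind. By bounded convergence the right-hand side above tends to zero with $d$.

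A suitable null generator can therefore make the small-$\varepsilon$ tail of the largest-angle statistic an arbitrarily small fraction of its gaussian value. With Kendall's statistic $L$ and an absolutely continuous generator, the limiting fraction is at least $0.906$ for triads. For quartets, such as the quasars examined in [4, §8.3], it is at least $0.662$.
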